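# COUNTING AND FINDING THE PRIME IMPLICATIONS OF GENERALIZED RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker's generalized resolution produces all prime implications of a consistent system of clauses, each stating that at least a given number of literals are true. We ask how many there can be and how quickly they can be found when no variable is negated. Such a positive system in $n$ variables has $O(2^n/\sqrt n)$ prime implications in Quine's sense. We show that the maximum number in the generalized sense is $(1/2-\Theta(\sqrt{\log n/n}))\,2^n$. The same formula gives the maximum number of facets with 0-1 coefficients of a full-dimensional set covering polytope. We then show that it is NP-complete to decide whether a list of positive prime implications is missing one. If the strong exponential time hypothesis holds, no algorithm generates them in time $(2-\varepsilon)^n$ times a polynomial in the lengths of the input and output, although the base 2 suffices. Finally, it is NP-complete to decide whether a given point of the linear programming relaxation violates some circulant resolvent.

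**Keywords**

Prime implications, cardinality constraints, set covering, facets, covering codes, computational complexity.

## 0. Introduction

When Quine [17] showed how to compute the prime implications of a formula, he obtained a method that can easily tell when it has finished. One need only check that every resolvent of two clauses on the list is absorbed by a clause on the list. The list may be very long: Chandra and Markowsky [6] placed its maximum length between constant multiples of $3^n/n$ and $3^n/\sqrt n$. But formulae without negation give no trouble at all. Their prime implications are the minimal clauses one started with, and by Sperner's theorem [18] there are at most $\binom n{\lfloor n/2\rfloor}=O(2^n/\sqrt n)$ of them.

Hooker [12] extended Quine's theorem to clauses that require at least $\beta$ true literals. The extension uses a second rule, circulant summation, which applies even when nothing is negated. It leads to an algorithm that generates all prime implications, and to a cutting plane algorithm that searches for violated circulant resolvents of bounded length. One would like to know whether the convenient features of Quine's theory survive along with completeness, and whether the exhaustive searches in these algorithms can be replaced by something better.

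The purpose of this paper is to answer these questions for systems without negation. We will see first that Sperner's bound fails as badly as it can. Nearly half of all sets of variables can be the supports of prime implications, and we determine the order of the shortfall from one half (theorems 1 and 2). The clauses we construct define facets of the set covering polytope, so that no linear description of it can omit them.

Facets of this polytope with small coefficients have been studied by Cornuéjols and Sassano [8] and by Balas and Ng [1]. Bárány and Pór [2] showed that a 0-1 polytope can have superexponentially many facets when the coefficients are unrestricted. We know of no earlier set covering example in which the number of facets with 0-1 coefficients exceeds the order $2^n/\sqrt n$.

We will see next that prime implications are hard to find even when they are few. Deciding whether generalized resolution can take another step is NP-complete (theorem 3). Under the strong exponential time hypothesis, tabulating all $2^n$ sets of variables achieves the best possible exponential base, even if one is allowed an extra factor polynomial in the length of the output (theorem 4).

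Finally, we show that the separation problem for circulant resolvents is NP-complete. Under the exponential time hypothesis, the exponent of the exhaustive search can be improved by at most a logarithmic factor (theorem 5). Hardness of separation is known for other classes of Chvátal cuts [5,10].

The counting theorems are unconditional. We do not determine the maximum number of prime implications when negation is allowed, and sect. 8 records the gap that remains.

## 1. Positive systems

We follow the terminology of [12]. A *clause of degree* $\beta$, or $\beta$-clause, asserts that at least $\beta$ members of a set $C$ of literals are true. The literals involve distinct variables, and $1\le\beta\le|C|$. One clause *dominates* another when it logically implies it. By lemma 1 of [12], an $\alpha$-clause with literals $A$ dominates a $\beta$-clause with literals $C$ if and only if

$$\alpha-\beta\ \ge\ |A\setminus C|. \tag{1}$$

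A *prime implication* of a system is an implied clause that is dominated by no other implied clause. Every implied clause is dominated by a prime one.

A *reduction* of a clause is obtained by deleting some literals and lowering the degree by their number. A clause of degree $\gamma+1$ with literals $C$ is a *circulant resolvent* of a set of premises if each premise has a reduction of degree $\gamma$ such that

- the retained literals belong to $C$, as do the negations of the deleted ones;
- no literal is retained by all of the reductions.

Such a resolvent is implied by its premises ([12], theorem 2).

Let $N=\{1,\dots,n\}$ and $x(T)=\sum_{j\in T}x_j$. We write $T+j$ and $T-j$ for the result of adding or removing an index. A system is *positive* if all of its clauses have the form $x(C)\ge\beta$. A *model* is a binary solution. In a positive system the vector of ones is a model, and a model remains one when a component is raised from 0 to 1. Define

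$$\tau(T)=\min\{x(T): x \text{ is a model}\}.$$

Clearly $\tau(T)\le\tau(T+j)\le\tau(T)+1$.

Consider, for instance, the system $x_1+x_2\ge1$, $x_3+x_4\ge1$. Both clauses are prime, and so is their sum $x_1+x_2+x_3+x_4\ge2$. Thus one prime implication may contain the variables of another, which is why Sperner's theorem does not apply. Primality can nonetheless be tested locally.

**LEMMA 1**

The prime implications of a positive system are the clauses $x(T)\ge\tau(T)$ for which $T\neq\emptyset$ and

$$\tau(T-j)=\tau(T)-1\ \text{ for all } j\in T,\qquad \tau(T+j)=\tau(T)\ \text{ for all } j\notin T. \tag{2}$$

*Proof*

If an implied clause has negative literals, we may delete them without lowering its degree, since their variables can be raised to 1 in any model. So we need only consider positive clauses.

If $x(T)\ge\beta$ is prime, then $\beta=\tau(T)$. If (2) failed for some $j$, the clause would be dominated by an implied clause $x(T-j)\ge\beta$ or $x(T+j)\ge\beta+1$.

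Conversely, suppose $T\ne\emptyset$ satisfies (2), so that $\tau(T)\ge1$. Let $x(A)\ge\alpha$ be an implied clause that dominates $x(T)\ge\tau(T)$. By (1),

$$\tau(A\cap T)\ge\alpha-|A\setminus T|\ge\tau(T),$$

and the first half of (2) gives $T\subseteq A$. Any $j\in A\setminus T$ would satisfy $\tau(T+j)\ge\alpha-|A\setminus T|+1>\tau(T)$, contrary to the second half. Hence $A=T$ and $\alpha=\tau(T)$. □

We will call the sets in lemma 1 *prime sets*.

It is convenient to specify a system by saying where its models may vanish. Given a nonempty family $\mathcal Z$ of subsets of $N$, take the clauses $x(C)\ge1$ for all $C$ contained in no member of $\mathcal Z$. The models are the vectors whose zeros lie within some member of $\mathcal Z$, so that

$$\tau(T)=\min_{Z\in\mathcal Z}|T\setminus Z|. \tag{3}$$

## 2. An upper bound on the number of prime implications

By (2), the sets $T$ and $T+j$ cannot both be prime. At most half of all sets are therefore prime. To come near one half, $\tau$ must increase at about every second step along a typical chain of sets. This makes $\tau$ large, and we will see that large values of $\tau$ exact a price.

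**THEOREM 1**

There is a constant $c>0$ such that, for all large $n$, every positive system in $n$ variables has at most $(1/2-c\sqrt{\ln n/n})\,2^n$ prime implications.

*Proof*

Let the number be $(1/2-\delta)2^n$. We may suppose that $\delta\le\sqrt{\ln n/n}$.

Direct each edge $\{T,T+j\}$ of the cube toward $T+j$ if $\tau(T+j)>\tau(T)$, and toward $T$ otherwise. By lemma 1, all $n$ edges at a prime set point to it. There are $n2^{n-1}$ edges, so exactly $\delta n2^n$ of them point to sets that are not prime.

At least $\tau(T)$ edges point to any set $T$. For a model attaining $\tau(T)$ has $\tau(T)$ ones in $T$, and each such index $j$ satisfies $\tau(T-j)<\tau(T)$. Thus

$$\sum_{T\text{ not prime}}\tau(T)\ \le\ \delta n2^n. \tag{4}$$

Let $p_k$ be the fraction of $k$-sets that are prime, and $t_k$ the average of $\tau$ over the $k$-sets. The difference $t_k-t_{k-1}$ is the fraction of edges between these two layers that point upward. Hence $t_k-t_{k-1}\ge p_k$. Counting layer by layer the edges that point to sets that are not prime, we also have

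$$\sum_{k=0}^{n-1}\binom nk(n-k)(1-p_k-p_{k+1})=\delta n2^n, \tag{5}$$

in which every term is nonnegative.

Put $m=\lfloor n/2\rfloor$ and $d=\lfloor\sqrt{n\ln n}/4\rfloor$. For $m-d\le k<m$ and large $n$, Stirling's formula gives $\binom nk\ge2^nn^{-3/4}$. So (5) implies

$$\sum_{k=m-d}^{m-1}(1-p_k-p_{k+1})\ \le\ 2\delta n^{3/4}\ \le\ d/2.$$

It follows that $t_m\ge\sum_{k=m-d}^m p_k\ge d/4$. Since $t_k$ is nondecreasing and at least half of all sets have $m$ or more elements, $\sum_T\tau(T)\ge2^{n-1}d/4$.

Now pair each set with the one that differs from it only in the index 1. The two values of $\tau$ in a pair differ by at most one, and at least one of the two sets is not prime. The left-hand side of (4) is therefore at least

$$\tfrac12\left(2^{n-1}d/4-2^{n-1}\right)=2^n(d-4)/16.$$

We conclude that $\delta\ge(d-4)/(16n)$. □

## 3. Codes with a nearly constant distance

To match theorem 1 we need a device that charges almost every set the same price. The *distance* between two sets is the size of their symmetric difference $T\triangle Z$. A *code* on a set $B$ is a family of subsets of $B$. We want a code from which nearly all subsets have distance exactly $\rho$.

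A random code almost serves, but it loses a logarithmic factor. We remove this factor by letting a later part of $B$ take care of the sets that an earlier part fails to cover. The idea comes from the covering codes of Cooper, Ellis and Kahng [7] and of Krivelevich, Sudakov and Vu [14].

**LEMMA 2**

There is a constant $c'$ with the following property. For any set $B$ of size $g\ge1$ and any integer $\rho\ge1$, there is a code on $B$ from which all but a fraction at most $c'\rho/g$ of the subsets of $B$ have distance exactly $\rho$.

*Proof*

Put $\theta=\rho/g$. By enlarging $c'$ we may suppose that $\theta$ is smaller than any convenient absolute constant. Choose $r$ with $\ln(1/\theta)\le2^r<2\ln(1/\theta)$, and take disjoint parts $A_1,\dots,A_r$ of $B$ with $|A_i|=\lfloor g/2^i\rfloor$.

Let $b_i(s)$ be the number of subsets of $A_i$ within distance $s$ of a given one, with $b_i(-1)=0$. Comparing consecutive binomial coefficients, we obtain

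$$b_i(s-1)\le\frac{\rho}{|A_i|-\rho+1}\,b_i(s)\le2^{i+1}\theta\,b_i(s),\qquad 0\le s\le\rho. \tag{6}$$

Form a code $\mathcal C_i$ on $A_i$ by including each subset with probability $2^i/b_i(\rho)$, all choices being independent. This probability is at most $4^i\theta\le1$. For $W\subseteq B$, let $d_i(W)$ be the distance from $W\cap A_i$ to $\mathcal C_i$, which is infinite if $\mathcal C_i$ is empty. For fixed $W$ these distances are independent, and by (6),

$$\Pr[d_i>\rho]\le e^{-2^i},\qquad \Pr[d_i\le\rho-1]\le2^{2i+1}\theta,\qquad \Pr[d_i\le\rho-2]\le2^{3i+2}\theta^2. \tag{7}$$

Say that $V\subseteq B$ has *type* $i$ if $V\cap A_i\in\mathcal C_i$ and $d_1(V),\dots,d_{i-1}(V)$ all exceed $\rho$. Our code consists of the sets that have some type.

Fix $W$. If $i$ is the first index with $d_i(W)\le\rho$, then changing at most $\rho$ elements in $A_i$ turns $W$ into a set of type $i$. So the distance from $W$ to the code can exceed $\rho$ only if $d_r(W)>\rho$. This has probability at most $\theta$.

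Suppose on the other hand that $W$ is within distance $\rho-1$ of a set $V$ of type $i$. If $V$ and $W$ differ somewhere in $A_1\cup\dots\cup A_{i-1}$, then $d_i(W)\le\rho-2$. If they do not, then $d_i(W)\le\rho-1$, and also $d_{i-1}(W)>\rho$ when $i>1$.

By (7), the probability that $W$ does not have distance exactly $\rho$ is at most

$$\theta+8\theta+\sum_{i=2}^r e^{-2^{i-1}}2^{2i+1}\theta+\sum_{i=1}^r2^{3i+2}\theta^2\ =\ O(\theta)+O\!\left(\theta^2\ln^3(1/\theta)\right)\ =\ O(\theta).$$

Averaging over $W$, we see that some choice of the $\mathcal C_i$ gives the required code. □

## 4. Systems that attain the bound

If $\tau(T)$ were half the size of $T$, less a constant and rounded up, every set in every second layer would satisfy (2). We will arrange for this to hold for almost all sets. Fix an integer $k_0$ and call $\ell(T)=|T|-k_0$ the *level* of $T$. For any two sets,

$$2\,|T\setminus Z|=\ell(T)+|T\triangle Z|-\ell(Z). \tag{8}$$

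In view of (3), we should admit a set $Z$ to $\mathcal Z$ only if its distance from every typical $T$ is at least its level. Membership in the codes of lemma 2 guarantees such a distance. By providing codes of many radii, we will be able to make up any level we need.

**THEOREM 2**

There is a constant $c''$ such that, for all large $n$, some system of positive 1-clauses in $n$ variables has at least $(1/2-c''\sqrt{\ln n/n})\,2^n$ prime implications that define facets of the convex hull of its models. This hull has dimension $n$.

*Proof*

*The radii.* Put $h=\lceil\sqrt{n\ln n}\rceil$, $k_0=\lfloor n/2\rfloor-h$ and $L=\lceil16\ln n\rceil$. Define radii $\rho_s$, with partial sums $\sigma_s=\rho_1+\dots+\rho_s$, by

$$\rho_s=1\quad(s\le L),\qquad \rho_s=\lfloor\sigma_{s-1}/4\rfloor\quad(s>L).$$

Stop at the first index $t$ with $\sigma_t\ge4h$. For $s>L$, the ratio $\sigma_s/\sigma_{s-1}$ lies between $9/8$ and $5/4$. Hence $t=O(\ln n)$ and $Q=\sum_{s\le t}\sqrt{\rho_s}=O(\sqrt h)$.

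*The system.* Choose three disjoint *groups* of indices in $N$. Each group consists of disjoint *blocks* $B_1,\dots,B_t$ with $|B_s|=\lfloor n\sqrt{\rho_s}/(3Q)\rfloor$. (We suppress the name of the group.) Then

$$\sum_{s\le t}\rho_s/|B_s|\ \le\ 6Q^2/n\ =\ O(h/n). \tag{9}$$

On each block $B_s$ take a code $\mathcal C_s$ of radius $\rho_s$ from lemma 2. Let $Y\subseteq N$ be a set to be chosen shortly. We put $Z$ in $\mathcal Z$ if, for some group and some $I\subseteq\{1,\dots,t\}$,

$$(Z\triangle Y)\cap B_s\in\mathcal C_s\ \text{ for all } s\in I,\qquad\text{and}\qquad \ell(Z)=\sum_{s\in I}\rho_s. \tag{10}$$

The choice $I=\emptyset$ shows that $\mathcal Z$ is nonempty. We use the system that $\mathcal Z$ defines, so that (3) holds.

*Good sets.* Call $T$ *good* if it satisfies the following conditions.

(a) $\ell(T)=2m-1$ for some integer $m$ with $1\le m\le h$.

(b) For each block of each group, $(T\triangle Y)\cap B_s$ has distance exactly $\rho_s$ from $\mathcal C_s$.

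When (b) holds, we select a set $F_s\subseteq B_s$ of $\rho_s$ elements whose reversal carries $(T\triangle Y)\cap B_s$ into $\mathcal C_s$. We do so by a fixed rule that depends only on $T\triangle Y$. Let $D_s=|F_s\cap T|$. The last condition is:

(c) In each group, $D_1+\dots+D_s\ge\sigma_s/4$ for $L\le s\le t$.

Let $T$ and $Y$ be independent and uniformly distributed. Exactly half of all sets have odd level, so by Hoeffding's inequality [11], (a) has probability $1/2-O(1/n)$. By lemma 2 and (9), (b) fails with probability $O(h/n)$.

The set $T$ is independent of $T\triangle Y$. Given any value of $T\triangle Y$ that satisfies (b), the sum $D_1+\dots+D_s$ is therefore binomial with parameters $\sigma_s$ and $1/2$. For $s\ge L$, it falls below $\sigma_s/4$ with probability at most $e^{-\sigma_s/8}\le n^{-2}$. There are at most $3t$ such sums. We can thus fix $Y$ so that at least $(1/2-O(h/n))2^n$ sets are good.

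*Good sets are prime.* Let $T$ be good. If $Z$ satisfies (10), then by (b) it differs from $T$ in at least $\rho_s$ elements of $B_s$ for each $s\in I$. Hence $|T\triangle Z|\ge\ell(Z)$, and (8) gives $2|T\setminus Z|\ge2m-1$. So

$$\tau(T)\ge m. \tag{11}$$

Now fix a group $G$. For every $s$ we have

$$D_s\le\rho_s\le1+D_1+\dots+D_{s-1}.$$

This is trivial for $s\le L$ and follows from (c) for $s>L$. By induction on $s$, the subset sums of $D_1,\dots,D_s$ include every integer from 0 to $D_1+\dots+D_s$. Since $D_1+\dots+D_t\ge h$, each integer $D$ with $0\le D\le h$ equals $\sum_{s\in I}D_s$ for some $I$.

For such an $I$, let $T_{G,D}=T\triangle\bigcup_{s\in I}F_s$. This set agrees with $T$ outside $G$ and satisfies the first condition of (10). Moreover,

$$|T\setminus T_{G,D}|=D,\qquad \ell(T_{G,D})=\sum_{s\in I}\rho_s+2m-1-2D.$$

For $D=m-1$ the level is one too high for (10), and for $D=m$ it is one too low. We can correct it with an index outside $G$, which does not disturb the blocks of $G$. Thus, for $j\notin G$, the set

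$$Z_{G,j}=\begin{cases}T_{G,m-1}-j&\text{if } j\in T,\\[2pt] T_{G,m}+j&\text{if } j\notin T\end{cases} \tag{12}$$

belongs to $\mathcal Z$ and satisfies $|T\setminus Z_{G,j}|=m$.

Every $j$ lies outside some group. So (11) and (12) give $\tau(T)=m$. They also give $\tau(T-j)\le m-1$ for $j\in T$, and $\tau(T+j)\le m$ for $j\notin T$. By lemma 1, $T$ is prime.

*Good sets define facets.* Suppose that an equation $\sum_jw_jx_j=w_0$ holds for every model with $x(T)=m$. We identify a model by its set of zeros.

If $j\notin T$, choose a group $G$ that omits $j$. The models given by $Z_{G,j}$ and $Z_{G,j}-j$ both satisfy $x(T)=m$, and so $w_j=0$.

If $j,j'\in T$, one of the three groups omits both. For this group, the models given by $Z_{G,j}$ and $Z_{G,j'}$ differ only by an exchange of components $j$ and $j'$. Hence $w_j=w_{j'}$.

The equation is therefore a multiple of $x(T)=m$, and the face in question has dimension $n-1$. The vector of ones is a model outside this face, since $|T|>m$. The hull thus has dimension $n$, and the face is a facet. □

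The convex hull of the models of a system of positive 1-clauses is a *set covering polytope*.

**COROLLARY 1**

Each of the following is equal to $(1/2-\Theta(\sqrt{\ln n/n}))\,2^n$:

(a) the maximum number of prime implications of a positive system in $n$ variables;

(b) the maximum number of facets of the form $x(T)\ge\beta$, with $\beta\ge1$, of a full-dimensional set covering polytope in $\mathbb R^n$.

*Proof*

By theorems 1 and 2, it suffices to show that such a facet is a prime implication. Suppose that it is dominated by a different implied clause, which we may take to be $x(A)\ge\alpha$. Write

$$x(T)-\beta=\big(x(A)-\alpha\big)+\sum_{j\in A\setminus T}(1-x_j)+x(T\setminus A)+\big(\alpha-\beta-|A\setminus T|\big).$$

By (1), every term on the right is nonnegative on the polytope. If $A=T$, the last term is positive and the face is empty. If $A\ne T$, the face lies in the two distinct hyperplanes $x(T)=\beta$ and $x(A)=\alpha$. In neither case is it a facet. □

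## 5. Testing for completeness

We now turn from counting prime implications to finding them. A positive system offers no cancellation, so generalized resolution can proceed only by finding a circulant resolvent that no present clause dominates. We first put this condition in a simple form.

Let $v(T)$ be the largest of 0 and the numbers $\beta-|C\setminus T|$, where $x(C)\ge\beta$ ranges over the system. By (1), a clause $x(T)\ge\gamma$ is dominated by a member of the system if and only if $\gamma\le v(T)$. The function $v$ is nondecreasing, and $v\le\tau$. If $v(T)=0$, the vector that vanishes exactly on $T$ is a model, so that

$$v(T)=0\ \text{ implies }\ \tau(T)=0. \tag{13}$$

The next lemma is essentially the positive case of Hooker's completeness theorem.

**LEMMA 3**

For a positive system, the following are equivalent:

(a) some prime implication is missing from the system;

(b) some nonempty $T$ satisfies $v(T-j)=v(T)\ge1$ for all $j\in T$;

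(c) the system has a circulant resolvent that none of its clauses dominates.

*Proof*

Assume (a). Then $v<\tau$ on the missing prime set. Let $T$ be a minimal set with $v(T)<\tau(T)$. It is nonempty, and $v(T)\ge1$ by (13). For $j\in T$ we have

$$v(T-j)=\tau(T-j)\ge\tau(T)-1\ge v(T),$$

which gives (b).

Assume (b), and put $\gamma=v(T)$. For each $j\in T$ choose a member $x(C)\ge\beta$ of the system with $\beta-|C\setminus(T-j)|=\gamma$. Then $j\notin C$, for otherwise $v(T)>\gamma$. Deleting its literals outside $T$, we get a reduction of degree $\gamma$ that omits $x_j$. So

$$x(T)+\sum_{j\notin T}(1-x_j)\ \ge\ \gamma+1$$

is a circulant resolvent. By (1), a member that dominated it would give $v(T)\ge\gamma+1$. This proves (c).

Finally, the resolvent in (c) is implied, and so it is dominated by a prime implication. The latter cannot be a member of the system, and (a) follows. □

Condition (b) is easily checked for a given $T$. The difficulty is to find $T$. We will encode satisfiability as the problem of meeting every set in a family while meeting certain sets exactly once. Boros, Gurvich and Hammer [4] met a similar condition in showing that it is hard to recognize the subsets of minimal transversals. To economize on variables we encode them in groups, a device used, for instance, in [9].

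Let $\Phi$ be a conjunction of nonempty ordinary clauses in $\nu$ variables, each clause having at most $k$ literals. Fix an integer $w\ge1$, and put

$$q=\left\lfloor\log_2\binom{2w}w\right\rfloor,\qquad t=\max\{k+1,\lceil\nu/q\rceil\}.$$

Divide the variables of $\Phi$ into $t$ groups of size at most $q$, some of which may be empty. Take disjoint sets $X_1,\dots,X_t$ of $2w$ indices each, and let $X$ be their union. Let the $w$-subsets of $X_i$ represent truth assignments to group $i$, each assignment being represented at least once.

For $1\le i\le t$, let $\mathcal E_i$ consist of all $(w+1)$-subsets of $X_i$.

Next consider a clause of $\Phi$, and let $I$ index the groups in which it has variables. For each choice of $w$-subsets $Y_i\subseteq X_i$, $i\in I$, that falsifies the clause, form the set $\bigcup_{i\in I}(X_i\setminus Y_i)$. Let $\mathcal E_0$ consist of the minimal sets among all those obtained from the clauses of $\Phi$.

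Call $Y\subseteq X$ *admissible* if it meets every member of $\mathcal E_0\cup\dots\cup\mathcal E_t$ and, for each $i\ge1$, meets some member of $\mathcal E_i$ exactly once. The two conditions on $\mathcal E_i$ together say that $|Y\cap X_i|=w$. Given this, the condition on $\mathcal E_0$ says that the assignment represented by $Y$ satisfies $\Phi$. So an admissible set exists if and only if $\Phi$ is satisfiable.

Introduce further indices $a$, $b$ and $U=\{u_1,\dots,u_t\}$, making $n=2+t(2w+1)$ in all. Let $S(\Phi)$ be the system

$$x_a+x(U)\ge1,\qquad x_b+x(U)\ge1, \tag{14}$$

$$x_a+x_b+x(U)+x(E)\ge2,\qquad E\in\mathcal E_0, \tag{15}$$

$$x_a+x_b+x(U-u_i)+x(E)\ge2,\qquad E\in\mathcal E_i,\quad 1\le i\le t. \tag{16}$$

For fixed $k$ and $w$, it can be written down in polynomial time.

**LEMMA 4**

Every clause of $S(\Phi)$ is a prime implication of $S(\Phi)$. There is a further prime implication if and only if $\Phi$ is satisfiable.

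*Proof*

In this proof we identify a vector by its set of ones. Since $\{a,b\}$ is a model, $\tau\le2$ everywhere. By lemma 1, the prime sets with $\tau=2$ are just the minimal sets with $\tau=2$.

Call the sets of variables in (15) and (16) *old*. Call $T$ *new* if $\tau(T)=2$ and $T$ contains no old set. We claim that the new sets are exactly the sets $N\setminus Y$ with $Y$ admissible.

Let $T$ be new, and put $Y=N\setminus T$. Then $a,b\in T$, and $Y$ meets every old set. No vector $Y+j$ with $j\in T$ is a model. The vector $Y+a$ satisfies (15), (16) and the first clause of (14), so it violates the second. Hence $U\subseteq T$. It follows that $Y\subseteq X$ and that $Y$ meets every $E$. The vector $Y+u_i$ now satisfies all clauses except possibly those with $E\in\mathcal E_i$. It must violate one of these, which means that $|Y\cap E|=1$. So $Y$ is admissible.

Conversely, let $Y$ be admissible and $T=N\setminus Y$. The vector $Y+u_i$ violates a clause of (16). For every other $j\in T$, the vector $Y+j$ violates a clause of (14). No model therefore has fewer than two ones in $T$. Since $Y$ meets every old set, $T$ is new. This proves the claim.

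By (13), a prime implication of degree 1 is dominated by a member of $S(\Phi)$ and so is itself a member. A prime set with $\tau=2$ is old or new, and every new set contains a prime set that is new. Hence there is a further prime implication exactly when there is a new set, that is, when $\Phi$ is satisfiable.

It remains to show that the members are prime. We first check that no old set contains another.

- For sets arising from the same $\mathcal E_i$, this holds by construction.
- A set arising from $\mathcal E_i$ with $i\ge1$ omits $u_i$, while the sets arising from every other family contain it.
- A set arising from $\mathcal E_0$ has at most $w$ elements of any $X_i$, and so contains no set of (16).

Also, an old set meets at most $k<t$ of the sets $X_i$, whereas a new set meets all of them. So each old set is minimal with $\tau=2$, and hence prime.

Finally, neither clause of (14) dominates the other. No prime implication of degree 2 dominates either of them, because every old or new set contains $a$, $b$ and an element of $X$. They are therefore prime as well. □

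**THEOREM 3**

It is NP-complete to decide whether a positive system is missing one of its prime implications or, equivalently, whether it has a circulant resolvent that none of its clauses dominates. This is so even when all of its clauses are prime and have degree at most 2.

*Proof*

Lemma 3 gives the equivalence and places the problem in NP. Lemma 4, with $k=3$ and $w=1$, reduces 3-satisfiability to it. □

The first formulation does not mention the rules of inference. Unless P = NP, no other choice of rules for generating the prime implications can restore Quine's polynomial-time test of whether a given list is complete.

## 6. Generating the prime implications

In view of theorem 2, an algorithm for generating prime implications should be allowed time that depends on the length of its output. We now show that this allowance is of little help.

The *strong exponential time hypothesis* [13] says that for every $\varepsilon>0$ there is a $k$ such that satisfiability of formulae with $\nu$ variables and $k$ literals per clause cannot be decided in time $O((2-\varepsilon)^\nu)$.

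**THEOREM 4**

Consider the problem of listing all prime implications of a system of positive 1-clauses in $n$ variables. Let $M$ be the combined length of the input and output.

(a) The problem can be solved in time $2^nM^{O(1)}$.

(b) Unless P = NP, it cannot be solved in time $M^{O(1)}$.

(c) Under the strong exponential time hypothesis, it cannot be solved in time $(2-\varepsilon)^nM^{O(1)}$ for any $\varepsilon$ with $0<\varepsilon<1$.

*Proof*

For (a), tabulate $\tau$ in order of increasing size. We have $\tau(T)=0$ if the vector that vanishes exactly on $T$ is a model. Otherwise $\tau(T)=1+\min_{j\in T}\tau(T-j)$. Lemma 1 then identifies the prime sets.

For (b) and (c) we run the supposed algorithm against a clock, in the manner of Lawler, Lenstra and Rinnooy Kan [15]. Replace each clause $x(C)\ge2$ of $S(\Phi)$ by the clauses $x(C-j)\ge1$, $j\in C$. This gives an equivalent system of positive 1-clauses whose length is still polynomial.

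If $\Phi$ is unsatisfiable, lemma 4 says that the output is exactly $S(\Phi)$. Allow the algorithm the time guaranteed for that output. Then $\Phi$ is unsatisfiable if and only if the algorithm halts within this time, having listed just the clauses of $S(\Phi)$. With $k=3$ and $w=1$, this proves (b).

For (c), note that $(2w+1)/q$ tends to 1 as $w$ grows. Choose $w$, depending only on $\varepsilon$, so that

$$(2-\varepsilon)^{(2w+1)/q}<2-\varepsilon/2.$$

For each fixed $k$ we have $n\le(2w+1)\nu/q+O(1)$. Satisfiability would then be decidable in time $O((2-\varepsilon/2)^\nu)$ for every $k$, contrary to the hypothesis. □

## 7. The separation problem

A cutting plane method needs only the resolvents that the current point violates. The algorithm in sect. 10 of [12] looks for them among the clauses with at most $K$ literals, of which there are $n^{O(K)}$. We will see that little of this exponent can be saved when the point may be any point of the linear programming relaxation.

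We use the *partitioned subgraph problem*. Its data are a graph $H$ with vertices $1,\dots,p$ and $t$ edges, disjoint sets $V_1,\dots,V_p$, and a relation $R_e\subseteq V_i\times V_{i'}$ for each edge $e=ii'$. One must choose an element of each $V_i$ so that all the relations hold.

The problem contains the clique problem and is NP-complete. Marx [16] proved that it cannot be solved in time $f(H)M^{o(t/\log t)}$, where $M$ is the input length and $f$ is any function, if the *exponential time hypothesis* holds. This hypothesis says that, for some $\varepsilon>0$, 3-satisfiability in $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$.

**THEOREM 5**

Given a system of positive 1-clauses and a rational point $x^*$ of its linear programming relaxation, it is NP-complete to decide whether $x^*$ violates a circulant resolvent of clauses in the system. Under the exponential time hypothesis, the same question for resolvents with at most $K$ literals cannot be decided in time $f(K)M^{o(K/\log K)}$, where $M$ is the input length and $f$ is any function.

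*Proof*

The resolvent and its premises form a certificate, so the problem is in NP.

Take an instance of the partitioned subgraph problem. We may suppose that $H$ has no isolated vertices. By adding three disjoint edges whose relations always hold, we may also suppose that $t\ge3$ and that no vertex lies on every edge.

Use a variable for each element of $V_1\cup\dots\cup V_p$, and a set $U$ of further variables with one index $u_e$ for each edge. The clauses are

$$x(U-u_e)+x_v+x_{v'}\ge1,\qquad (v,v')\in R_e. \tag{17}$$

Put $x_j^*=1/(t-1)$ for $j\in U$, and $x_j^*=(t-2)/((t-1)(p+1))$ for all other $j$. This point satisfies (17). The sum of $x^*$ over $U$ and $s$ other indices is less than 2 exactly when $s\le p$.

The only reduction of a 1-clause is the clause itself. So a circulant resolvent has degree 2 and contains all literals of its premises, and no literal is common to these premises. Since some premise must omit $u_e$, there is a premise for every edge $e$. The resolvent therefore contains, unnegated, all of $U$ and at least one element of each $V_i$. If $x^*$ violates it, it contains exactly one such element of each $V_i$. These elements satisfy all the relations.

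Conversely, a solution selects one clause (17) for each edge, and these clauses have no common literal. The clause of degree 2 on their $t+p$ variables is a circulant resolvent that $x^*$ violates.

This proves the first assertion. The second follows on taking $K=t+p\le3t$. □

Theorem 5 concerns the search for a violated resolvent in particular. It does not prevent one from cutting off $x^*$ by other means. Indeed, Bienstock and Zuckerberg [3] give a linear program of polynomial size, with additional variables, that implies all valid clauses of any fixed degree for a set covering problem.

## 8. Clauses with negative literals

Since positive systems are a special case, the lower bounds of theorems 2–5 apply to generalized resolution as a whole. The upper bound of theorem 1 does not.

Consider the $n$ rules "if $x_1$ then $x_2$", ..., "if $x_n$ then $x_1$". Their only models are the two constant vectors. A clause is therefore implied exactly when its degree exceeds neither its number of positive literals nor its number of negative ones. By (1), the prime implications are the clauses of degree $m\ge1$ with exactly $m$ literals of each sign. They number

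$$\sum_{1\le m\le n/2}\frac{n!}{m!\,m!\,(n-2m)!}=\Theta(3^n/\sqrt n).$$

In the other direction, take any consistent system and a set $C$ of literals that does not involve $x_1$. A model with the fewest true literals in $C$ falsifies $x_1$ or $\neg x_1$. Adding the falsified literal to $C$ does not raise the degree that is implied, and so yields no prime implication. Adding the other literal either fails in the same way or yields a clause that dominates any implied clause on $C$. Thus at most one of the three sets supports a prime implication, and there are at most $3^{n-1}$ in all.

We have not determined where the maximum lies between these two bounds. Corollary 1 shows that the corresponding local bound, $2^{n-1}$, is asymptotically attained for positive systems.

## References

[1] E. Balas and S.M. Ng, On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}, Math. Progr. 43(1989)57.

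[2] I. Bárány and A. Pór, On 0-1 polytopes with many facets, Adv. Math. 161(2001)209.

[3] D. Bienstock and M. Zuckerberg, Subset algebra lift operators for 0-1 integer programming, SIAM J. Optim. 15(2004)63.

[4] E. Boros, V. Gurvich and P.L. Hammer, Dual subimplicants of positive Boolean functions, Optim. Methods Softw. 10(1998)147.

[5] A. Caprara and M. Fischetti, {0, 1/2}-Chvátal–Gomory cuts, Math. Progr. 74(1996)221.

[6] A.K. Chandra and G. Markowsky, On the number of prime implicants, Discr. Math. 24(1978)7.

[7] J.N. Cooper, R.B. Ellis and A.B. Kahng, Asymmetric binary covering codes, J. Combin. Theory Ser. A 100(2002)232.

[8] G. Cornuéjols and A. Sassano, On the 0, 1 facets of the set covering polytope, Math. Progr. 43(1989)45.

[9] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström, On problems as hard as CNF-SAT, ACM Trans. Algorithms 12(2016), article 41.

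[10] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, Combinatorica 19(1999)297.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58(1963)13.

[12] J.N. Hooker, Generalized resolution and cutting planes, Ann. Oper. Res. 12(1988)217.

[13] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62(2001)367.

[14] M. Krivelevich, B. Sudakov and V.H. Vu, Covering codes with improved density, IEEE Trans. Inform. Theory 49(2003)1812.

[15] E.L. Lawler, J.K. Lenstra and A.H.G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, SIAM J. Comput. 9(1980)558.

[16] D. Marx, Can you beat treewidth?, Theory of Computing 6(2010)85.

[17] W.V. Quine, A way to simplify truth functions, Amer. Math. Monthly 62(1955)627.

[18] E. Sperner, Ein Satz über Untermengen einer endlichen Menge, Math. Z. 27(1928)544.
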